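\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\hilb}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathcal{D}_{\rm Dir}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
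\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{On the loss of a quantum particle from a box with Brownian walls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a free quantum particle in a one-dimensional box with perfectly reflecting walls, when a Brownian motion translates the box, dilates it symmetrically, or displaces one of its walls. The unitary propagators of piecewise linear approximations of the motion converge weakly. We prove that their limit is not unitary: for every noise intensity, it is almost surely of trace class at all positive times. Probability escapes to infinite energy from every initial state. What remains decays exponentially (in the usual rescaled time, if the length varies), even under bounded feedback control. For the translated box we find the mean lifetime of every state exactly, in terms of a Dirichlet problem in a triangle. In natural units, that of the $n$th eigenstate is asymptotic to $1/(8n\arctan D)$, where $D$ is the diffusion constant of the box.
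\end{abstract}

\section{Introduction}

A particle between two impenetrable moving walls is the quantum version of the Fermi--Ulam accelerator~\cite{Ulam}, and a basic example of control through the boundary. When the motion is regular the evolution is unitary~\cite{DR,DiMartino,DJ}, and it can be steered; see~\cite{BLT,DJT} and the references there. Balmaseda, Lonigro and P\'erez-Pardo~\cite{BLP} obtain global approximate controllability with piecewise linear motions. Their main tool is a stability theorem that compares two propagators as operators from $\mathrm H^1_0$ to $\mathrm H^{-1}$, with constants that depend on the velocities and accelerations of the walls.

Piecewise linear motions approximate any continuous path, so one may ask what becomes of these propagators when the limiting path has no velocity. The first case to examine is that of thermal noise. \emph{Does a box with perfectly reflecting Brownian walls still hold the particle?} Every approximation is unitary, and the limiting equation formally preserves the norm.

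We show that the answer is negative, however weak the noise. We treat the three motions singled out in~\cite{BLP}: rigid translation, symmetric dilation and a single moving wall. The propagators converge as operators from $\mathrm H^1_0$ to $\mathrm H^{-1}$, but the limit is almost surely of trace class. It decays exponentially in the rescaled time of Section~\ref{sec:dynamics} (Theorem~\ref{thm:main}), and no bounded feedback can prevent this (Corollary~\ref{cor:control}). For the translation we also determine the mean lifetime of every state (Theorem~\ref{thm:life}).

The following heuristic picture is not used in the proofs. Brownian motion and the Schr\"odinger equation have the same scaling, so a collision should multiply the momentum by a random factor whose law does not depend on the energy. If the momentum grows geometrically, the times between collisions are summable, and the energy becomes infinite in finite time.

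The closest earlier work that we know is that of Curcuraci, Bacchi and Bassi~\cite{CBB}, who formulate a Schr\"odinger equation on an interval with stochastic endpoints and treat it as a unitary evolution. In their example of thermal mirrors the walls have finite velocity. Beceanu and Soffer~\cite{BS} study a potential well in rough motion in the whole space, where Brownian motion ionizes the particle but the norm is conserved. Formally conservative master equations that lose probability have been known since Davies~\cite{Davies}; see~\cite{SHW} for a survey and~\cite{CF} for conditions that exclude the loss. One of the standard examples is diffusion with an absorbing endpoint and no Hamiltonian. There the boundary simply sweeps over a motionless particle, whereas here every approximating wall reflects it.

Several of our tools come from other fields. The Wiener chaos construction follows Le Jan and Raimond~\cite{LJR}. The use of a negative Sobolev norm and of Girsanov's theorem is inspired by work on turbulent transport~\cite{CM,BFM}. The convergence result is of Wong--Zakai type~\cite{WZ} and uses perturbed test functions~\cite{Kurtz}. The main new ingredient is that the equation for the lifetime in a translated box factors through the Cauchy--Riemann operator. This yields the exact solution, and its corner singularities yield an approximate solution for the other motions.

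Section~\ref{sec:main} sets up the problem and states the results. Section~\ref{sec:exist} constructs the limit dynamics, Section~\ref{sec:proof} proves the loss of the particle and computes the lifetime, and Section~\ref{sec:concl} lists some questions left open.

\section{Preliminaries and main results}\label{sec:main}

We take $\hbar=1$, mass $1/2$ and initial length $1$. Let $\Omega=(-\frac12,\frac12)$ and $\hilb=L^2(\Omega)$, with scalar product antilinear in the first entry. For an operator $X$ we write $X[\psi]=\ip{\psi,X\psi}$. Its adjoint is $X^\dag$ and its transpose is $X^\top$. Its operator, Hilbert--Schmidt and trace norms are $\|X\|$, $\|X\|_2$ and $\|X\|_1$.

The nonnegative Dirichlet Laplacian is denoted by $\Delta$. It has domain $\dom=\mathrm H^2(\Omega)\cap\mathrm H^1_0(\Omega)$ and eigenpairs
\[
E_j=j^2\pi^2,\qquad \varphi_j(x)=\sqrt2\sin\bigl(j\pi(x+\tfrac12)\bigr),\qquad j\ge1 .
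\]
As in~\cite{BLP}, we set $\|X\|_{+,-}=\|(\Delta+1)^{-1/2}X(\Delta+1)^{-1/2}\|$.

\subsection{Dynamics of a particle in a Brownian box}\label{sec:dynamics}

Let the box have length $\ell$ and center $d$, both functions of the laboratory time $t_{\rm lab}$, and let $\Phi$ solve the free Schr\"odinger equation in it with Dirichlet conditions. Then $\Psi(x)=\sqrt\ell\,\Phi(\ell x+d)$ solves~\cite{DiMartino,BLP}
\[
\frac{\partial\Psi}{\partial t_{\rm lab}}
=-\frac{\ii}{\ell^2}\Delta\Psi
+\frac1\ell\frac{\dd\ell}{\dd t_{\rm lab}}\Bigl(x\partial_x+\frac12\Bigr)\Psi
+\frac1\ell\frac{\dd d}{\dd t_{\rm lab}}\,\partial_x\Psi .
\]
We use the customary rescaled time $\dd t=\dd t_{\rm lab}/\ell^2$, cf.~\cite{BLT}, and consider two motions driven by a real path $b(t)$ with $b(0)=0$:
\begin{itemize}
\item \emph{translation}: $\ell=1$ and $d=b$. Here $t=t_{\rm lab}$, and we put $\Lambda(x)=x$;
\item \emph{dilation}: $\ell=\e^{2b}$ and $d=0$. Here we put $\Lambda(x)=x^2$.
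\end{itemize}
In both cases the equation becomes
\begin{equation}\label{eq:schro}
\dot\Psi=-\ii\Delta\Psi+\dot b\,L\Psi,\qquad L=a\,\partial_x+\tfrac12a',\qquad a=\Lambda'.
\end{equation}
The dilation preserves parity, and its odd sector is the box $(0,\ell/2)$ with \emph{one fixed and one moving wall}. Everything proved for the dilation therefore holds for that motion too.

Fix $D>0$ and let $b$ be a Brownian motion with $\E\,b(t)^2=2Dt$. In laboratory time each moving wall then has diffusion constant $D$. For the dilation, It\^o's formula shows that $\ell/2$ moves as the modulus of a planar Brownian motion, so the box never collapses.

For $0<h\le1$, let $b_h$ agree with $b$ at the nodes $t=0,h,2h,\dots$, and let the walls move at constant laboratory velocity between nodes. This means that $b_h$ (translation) or $\e^{-2b_h}$ (dilation) is affine in $t$ between nodes. The motion is continuous and piecewise linear, and Eq.~\eqref{eq:schro} with $b_h$ in place of $b$ has a unitary propagator $S_h(t)$ from time $0$ to time $t$. Explicit formulas are given in Eq.~\eqref{eq:step} below.

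The expected limit is the It\^o equation
\begin{equation}\label{eq:ito}
\dd\Psi=-A\Psi\,\dd t+L\Psi\,\dd b,\qquad\Psi(0)=\Psi_0,\tag{$\Sigma$}
\end{equation}
where
\[
A=\ii\Delta-DL^2=-\partial_x(\ii+Da^2)\partial_x-\tfrac14D(a')^2,\qquad \mathcal D(A)=\dom .
\]
This is a regular Sturm--Liouville operator, with adjoint $A^\dag=-\ii\Delta-DL^2$ on the same domain. For an $\hilb$-valued process $Z$ we set
\[
I_jZ(t)=-\int_0^t\ip{A^\dag\varphi_j,Z(s)}\,\dd s-\int_0^t\ip{L\varphi_j,Z(s)}\,\dd b(s).
\]

\begin{definition}
A \emph{solution} of~\eqref{eq:ito} is a progressively measurable $\hilb$-valued process $\Psi$, with $\E\|\Psi(t)\|^2$ locally bounded, such that $\ip{\varphi_j,\Psi(t)-\Psi_0}=I_j\Psi(t)$ almost surely for all $j$ and $t$.
\end{definition}

\begin{proposition}\label{prop:limit}
For the translation and for the dilation there is a family $S(t)$, $t\ge0$, of random contractions on $\hilb$, weakly continuous in $t$, such that
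\begin{equation}\label{eq:limit}
\lim_{h\to0}\E\sup_{t\le T}\|S_h(t)-S(t)\|_{+,-}^2=0\qquad\text{for all }T>0.
\end{equation}
For every $\Psi_0\in\hilb$, the process $S(t)\Psi_0$ is the unique solution of~\eqref{eq:ito}.
\end{proposition}

\subsection{Loss of the particle and mean lifetime}

For a unit vector $\Psi_0$, define the \emph{survival probability} and the \emph{mean lifetime} by
\[
P_{\Psi_0}(t)=\E\|S(t)\Psi_0\|^2,\qquad \tau(\Psi_0)=\int_0^\infty P_{\Psi_0}(t)\,\dd t .
\]
By Eq.~\eqref{eq:limit},
\[
P_{\Psi_0}(t)=\lim_{N\to\infty}\lim_{h\to0}\sum_{j\le N}\E\bigl|\ip{\varphi_j,S_h(t)\Psi_0}\bigr|^2 .
\]
Thus $1-P_{\Psi_0}(t)$ is the probability that has escaped to infinite energy. This is the sense in which the particle is lost.

\begin{theorem}\label{thm:main}
Let $D>0$, and consider the translation or the dilation. There are $C,\gamma>0$, depending only on $D$, such that for every $t>0$:
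\begin{itemize}
\item[(i)] $\sup_{\|\Psi_0\|=1}P_{\Psi_0}(t)<1$;
\item[(ii)] $\E\|S(t)\|_1\le C\,t^{-2}\e^{-\gamma t}$.
\end{itemize}
Almost surely, $S(t)$ is of trace class for all $t>0$.
\end{theorem}

A controller who observes the noise and pushes the walls cannot change this behavior.

\begin{corollary}\label{cor:control}
Let $v$ be a progressively measurable real process with $|v|\le r$, and replace $b(t)$ by $b(t)+\int_0^tv$ in the definition of $S_h$. Then $S_h$ converges as in Eq.~\eqref{eq:limit}. The limit $S_v(t)$ is almost surely of trace class for all $t>0$, and $\E\|S_v(t)\|^2\le C\e^{-\gamma t}$, with $C,\gamma>0$ depending only on $D$ and $r$.
\end{corollary}

For the dilation, the choice $v=-2D$ makes the wall an ordinary Brownian motion in laboratory time, up to the collapse of the box.

To describe the lifetime in the translated box, let $\Theta_D\subset\mathbb C$ be the open triangle with vertices $-\frac12$, $\frac12$ and $\frac{\ii D}2$. We call its two slanted sides the \emph{legs}. Let $G$ be holomorphic in $\Theta_D$, with bounded imaginary part and boundary values
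\begin{equation}\label{eq:dirichlet}
\Im G(u)=\frac u4\quad\text{for }-\tfrac12<u<\tfrac12,\qquad \Im G=0\quad\text{on the legs}.
\end{equation}
This determines $G$ up to a real constant, and $G$ extends across the open legs by reflection.

\begin{theorem}\label{thm:life}
Let $D>0$ and consider the translation.
\begin{itemize}
\item[(i)] For every unit vector, $\tau(\Psi_0)=\ip{\Psi_0,X\Psi_0}$, where $X$ is the self-adjoint Hilbert--Schmidt operator whose kernel is, for $x<y$,
\begin{equation}\label{eq:kernel}
X(x,y)=G\Bigl(\frac{x+y}2+\ii D\,\frac{y-x}2\Bigr)-G\Bigl(\frac{1-(y-x)}2+\ii D\,\frac{y-x}2\Bigr).
\end{equation}
\item[(ii)] As $n\to\infty$,
\[
\tau(\varphi_n)\sim\frac1{8n\arctan D}.
\]
\item[(iii)] For the constant wavefunction $\one$ and every $j\ge1$,
\[
\int_0^\infty\E\bigl|\ip{\varphi_j,S(t)\one}\bigr|^2\,\dd t=\frac1{2D\pi^2j^2},\qquad\text{so that}\qquad\tau(\one)=\frac1{12D}.
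\]
\end{itemize}
\end{theorem}

A classical particle of energy $E_n$ crosses the box in time $1/(2\pi n)$. By (ii), the lifetime of a highly excited eigenstate is asymptotically $\pi/(4\arctan D)$ times its initial crossing time.

For a bounded self-adjoint operator $X$, define the quadratic form
\begin{equation}\label{eq:lindblad}
(\cL X)[\psi]=-2\Re\ip{A\psi,X\psi}+2D\,X[L\psi],\qquad\psi\in\dom .
\end{equation}
When this form is bounded we identify it with an operator. Since $\Re\ip{\psi,A\psi}=D\|L\psi\|^2$, we have $\cL\,\Id=0$, which is the formal conservation of probability. The theorems are proved in three steps:
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} is reduced to finding Hilbert--Schmidt operators $X,K$ with $\cL X\le-\Id+K$.
\item[(b)] For the translation, the kernel~\eqref{eq:kernel} is shown to solve $\cL X=-\Id$.
\item[(c)] For the dilation, a kernel with the same corner singularities is shown to satisfy the inequality in (a).
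\end{itemize}

\section{Existence of the limit dynamics and stability}\label{sec:exist}

In this section we prove Proposition~\ref{prop:limit}. We use the standard properties of It\^o integrals in Hilbert spaces~\cite{DPZ}. Both $A$ and $A^\dag$ are accretive, so $\e^{-tA}$ is a contraction semigroup. The operator $L$ is skew-symmetric on $\dom$, and we also write $L$ for its closure.

\begin{lemma}\label{lem:chaos}
For every $\Psi_0\in\hilb$ there is a solution $\Psi$ of~\eqref{eq:ito} with $\E\|\Psi(t)\|^2\le\|\Psi_0\|^2$. If $X$ is self-adjoint and \emph{compact}, and $\cL X$ is bounded, this solution satisfies
\begin{equation}\label{eq:balance}
\E\,X[\Psi(t)]=X[\Psi_0]+\int_0^t\E\,(\cL X)[\Psi(s)]\,\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be bounded and self-adjoint, with $\cL X$ bounded. For $\psi\in\dom$, differentiation gives
\begin{equation}\label{eq:det}
X[\e^{-tA}\psi]-\int_0^t(\cL X)[\e^{-sA}\psi]\,\dd s=X[\psi]-2D\int_0^tX[L\e^{-sA}\psi]\,\dd s .
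\end{equation}
The case $X=\Id$ and the closedness of $L$ show that, for every $\psi\in\hilb$, the vector $L\e^{-sA}\psi$ is defined for almost all $s$ and $2D\int_0^\infty\|L\e^{-sA}\psi\|^2\dd s\le\|\psi\|^2$. Hence Eq.~\eqref{eq:det} extends to all $\psi\in\hilb$, and we can define recursively
\begin{equation}\label{eq:chaos}
\Psi^{(0)}(t)=\e^{-tA}\Psi_0,\qquad\Psi^{(n)}(t)=\int_0^t\e^{-(t-s)A}L\Psi^{(n-1)}(s)\,\dd b(s).
\end{equation}
Fix $t$, and put $q_n(X)=2D\int_0^t\E\,X[L\Psi^{(n)}(s)]\,\dd s$ and $q_{-1}(X)=X[\Psi_0]$. The It\^o isometry, Fubini's theorem and Eq.~\eqref{eq:det} give
\begin{equation}\label{eq:telescope}
\E\,X[\Psi^{(n)}(t)]-\int_0^t\E\,(\cL X)[\Psi^{(n)}(s)]\,\dd s=q_{n-1}(X)-q_n(X).
\end{equation}
With $X=\Id$ we get $q_n(\Id)\le\|\Psi_0\|^2$ and $\sum_n\E\|\Psi^{(n)}(t)\|^2\le\|\Psi_0\|^2$. The $\Psi^{(n)}(t)$ lie in different Wiener chaoses, so they are orthogonal and $\Psi=\sum_n\Psi^{(n)}$ converges in mean square. Writing Eq.~\eqref{eq:chaos} in weak form and summing over $n$ shows that $\Psi$ is a solution.

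Eq.~\eqref{eq:balance} follows by summing Eq.~\eqref{eq:telescope}, provided that $q_n(X)\to0$ for compact $X$. Since $|q_n(X)|\le\|X\|\|\Psi_0\|^2$, it suffices to check this when $X=\Pi_NX\Pi_N$, where $\Pi_N$ projects onto $\varphi_1,\dots,\varphi_N$. In that case $\Pi_NL$ is bounded, so $|q_n(X)|\le C\int_0^t\E\|\Psi^{(n)}(s)\|^2\dd s\to0$.
\end{proof}

The next stability result needs no bound on the energy. It uses the kernel of $\Delta^{-1}$,
\begin{equation}\label{eq:Gamma}
\Gamma(x,y)=\tfrac14-xy-\tfrac12|x-y| .
\end{equation}

\begin{theorem}\label{thm:stability}
Let $Z_n$ be progressively measurable $\hilb$-valued processes such that $\sup_n\sup_{t\le T}\E\|Z_n(t)\|^2<\infty$ and, for every $j$,
\[
\sup_{t\le T}\E\bigl|\ip{\varphi_j,Z_n(t)}-I_jZ_n(t)\bigr|^2\longrightarrow0 .
\]
Then $\E\sup_{t\le T}|I_jZ_n(t)|^2\to0$ for every $j$. In particular, the solution of~\eqref{eq:ito} is unique.
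\end{theorem}

\begin{proof}
The operators $\rho_n(t)=\E|Z_n(t)\rangle\langle Z_n(t)|$ are nonnegative and have uniformly bounded trace. Let $\rho$ be any weak limit point of $\rho_n$ among square integrable functions on $(0,T)$ with values in the Hilbert--Schmidt class. For almost all $t$, $\rho(t)$ is nonnegative and obeys the same trace bound.

Apply It\^o's formula to $|I_jZ_n|^2$, take expectations, and replace $I_jZ_n$ by $\ip{\varphi_j,Z_n}$, which costs $o(1)$. The term $\ii\Delta$ drops out because $\varphi_j$ is an eigenfunction. In the limit, for almost all $t$,
\begin{equation}\label{eq:rho}
\rho(t)[\varphi_j]=\int_0^t\Tr\bigl(\rho(s)M_j\bigr)\,\dd s,
\end{equation}
where $M_j$ has kernel $D(L_x+L_y)^2\varphi_j(x)\varphi_j(y)$.

The operators $L^2\Delta^{-1}$ and $L\Delta^{-1/2}$ are bounded. Hence the partial sums of $\sum_jM_j/E_j$ are uniformly bounded and converge strongly to an operator $M$, whose distributional kernel is $D(L_x+L_y)^2\Gamma$. For the translation this kernel is the constant $-2D$. For the dilation, $L_x+L_y$ multiplies a homogeneous function of degree $k$ by $2(k+1)$, and the kernel is $D(16\Gamma-3-20xy)$. In both cases $M\le16D\Delta^{-1}$. Dividing Eq.~\eqref{eq:rho} by $E_j$ and summing, we obtain
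\[
\Tr\bigl(\rho(t)\Delta^{-1}\bigr)\le16D\int_0^t\Tr\bigl(\rho(s)\Delta^{-1}\bigr)\,\dd s ,
\]
so $\rho=0$ by Gronwall's lemma. Thus $\int_0^T\E|\ip{\chi,Z_n}|^2\dd t\to0$ for every $\chi\in\hilb$, and Doob's inequality gives the claim. For uniqueness, take every $Z_n$ equal to the difference of two solutions.
\end{proof}

We now examine one step of the piecewise linear motion, of duration $h$ and with increment $\xi$ of $b$. Let $v=\dot b_h$. The substitution $\Psi=\e^{\ii v\Lambda/2}\chi$, which goes back to~\cite{DR}, turns Eq.~\eqref{eq:schro} into
\[
\ii\dot\chi=\bigl(\Delta+\tfrac12\dot v\Lambda-\tfrac14v^2a^2\bigr)\chi .
\]
For the translation $v=\xi/h$. For the dilation $\dot v=2v^2$, so the potential vanishes, and $v$ goes from $(1-\e^{-2\xi})/2h$ to $(\e^{2\xi}-1)/2h$. The propagator of the step is therefore
\begin{equation}\label{eq:step}
U_\xi=\begin{cases}
\e^{\ii\xi^2/4h}\,\e^{\ii\xi x/2h}\,\e^{-\ii h\Delta}\,\e^{-\ii\xi x/2h}&\text{(translation)},\\[2pt]
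\exp\bigl(\ii\frac{\e^{2\xi}-1}{4h}x^2\bigr)\,\e^{-\ii h\Delta}\,\exp\bigl(\ii\frac{\e^{-2\xi}-1}{4h}x^2\bigr)&\text{(dilation)}.
\end{cases}
\end{equation}
We have $S_h(mh)=U_{\xi_m}\cdots U_{\xi_1}$, where the $\xi_k$ are independent centered Gaussians of variance $2Dh$. Under an expectation, $\xi$ denotes such a variable.

The generator $-\ii\Delta+vL$ preserves $\mathrm C_c^\infty(\Omega)$, and $\int_0^h|v|=|\xi|$. Three iterations of the integrated equation therefore give, for $\chi\in\mathrm C_c^\infty(\Omega)$,
\[
\bigl\|U_\xi\chi-\chi+\ii h\Delta\chi-\xi L\chi-\tfrac12\xi^2L^2\chi\bigr\|\le C_\chi\bigl(h^2+h|\xi|+|\xi|^3\bigr).
\]
Consequently, as $h\to0$,
\begin{equation}\label{eq:taylor}
\frac1h\E(U_\xi-1)\chi\to-A\chi,\qquad\frac1{2Dh}\E\,\xi(U_\xi-1)\chi\to L\chi .
\end{equation}
This argument does not apply to the $\varphi_j$, because $L\varphi_j$ does not vanish at the walls. The boundary condition of the limit has to be identified separately.

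\begin{lemma}\label{lem:boundary}
Let $\phi_h\to\phi$ weakly in $\hilb$ along a sequence $h\to0$, with $\phi$ continuous on $\overline\Omega$. If $\E\|(U_\xi^\dag-1)\phi_h\|^2\le Ch$, then $\phi(\pm\frac12)=0$.
\end{lemma}

\begin{proof}
The functions $R_h(y)=h^{-1/2}(U^\dag_{\sqrt hy}-1)\phi_h$ are bounded in $L^2_{\rm loc}(\mathbb R;\hilb)$. Fix a real $\beta\in\mathrm C_c^\infty(\mathbb R)$ with $\int y\beta(y)\,\dd y=1$. The vectors $\zeta_h=\int\beta(y)R_h(y)\,\dd y$ are bounded in $\hilb$.

Let $g=\e^{\ii k\Lambda}$ with $k\in\mathbb R$, and let $\xi=\sqrt h\,y$ with $y$ in a fixed bounded interval containing the support of $\beta$. For small $h$, define $\tilde\xi=\sqrt h\,\tilde y$ by $\tilde\xi=\xi+2hk$ for the translation, and by $\e^{-2\tilde\xi}=\e^{-2\xi}-4hk$ for the dilation. By Eq.~\eqref{eq:step}, $U_{\tilde\xi}\,g\,U_\xi^\dag$ is multiplication by $\e^{\ii k\xi+\ii hk^2}g$ in the first case, and by $\exp(\ii k\e^{2\xi+2\tilde\xi}x^2)$ in the second. In both cases
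\[
U_{\tilde\xi}\,g\,U_\xi^\dag=g+\xi\,ag'+O(h)
\]
in operator norm. Evaluating this on $\phi_h$ gives
\[
y\ip{\phi_h,ag'\phi_h}=\ip{R_h(\tilde y),g\phi_h}+\ip{\phi_h,gR_h(y)}+\sqrt h\,\ip{R_h(\tilde y),gR_h(y)}+O(\sqrt h).
\]
The map $y\mapsto\tilde y$ tends to the identity in $\mathrm C^1$. Integrating against $\beta$, we get
\begin{equation}\label{eq:flux}
\ip{\phi_h,ag'\phi_h}=\ip{\zeta_h,g\phi_h}+\ip{\phi_h,g\zeta_h}+o(1).
\end{equation}

Along a subsequence, $|\phi_h|^2\dd x$ converges weakly to a measure $\nu\ge|\phi|^2\dd x$ on $\overline\Omega$. Eq.~\eqref{eq:flux} is linear in $g$, so with $C_0=2\sup_h\|\zeta_h\|$,
\[
\Bigl|\int ag'\,\dd\nu\Bigr|\le C_0\Bigl(\int|g|^2\,\dd\nu\Bigr)^{1/2}
\]
for every trigonometric polynomial $g$ in $\Lambda$. By approximation the same holds for every $\mathrm C^1$ function of $\Lambda$.

Let $x_0=\pm\frac12$ and $\omega=(1-\kappa|\Lambda-\Lambda(x_0)|)_+$. Since $\Lambda(x_0)$ is an extreme value of $\Lambda$ on $\overline\Omega$, we may take $g=\omega^2$, and $ag'=\pm2\kappa a^2\omega$ with a fixed sign. For large $\kappa$ we have $a^2\ge\frac12$ on the support of $\omega$. As $\omega^4\le\omega$, it follows that $\int\omega\,\dd\nu\le C_0^2/\kappa^2$. But $\omega\ge\frac12$ on an interval of length $1/2\kappa$ ending at $x_0$. The mean of $|\phi|^2$ on that interval is thus $O(1/\kappa)$, and $\phi(x_0)=0$.
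\end{proof}

\begin{lemma}\label{lem:corrector}
For each $j$ there are $\phi_h\in\hilb$ such that, with $\delta_\xi=(U_\xi^\dag-1)\phi_h$ and as $h\to0$,
\[
\|\phi_h-\varphi_j\|\to0,\qquad\bigl\|h^{-1}\E\,\delta_\xi+A^\dag\varphi_j\bigr\|\to0,\qquad h^{-1}\E\|\delta_\xi+\xi L\varphi_j\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Put $f=(1+A^\dag)\varphi_j$. Since $\E U_\xi^\dag$ is a contraction, the equation
\begin{equation}\label{eq:resolvent}
\phi_h-h^{-1}\E(U_\xi^\dag-1)\phi_h=f
\end{equation}
has a unique solution. By the unitarity of $U_\xi$,
\begin{equation}\label{eq:energy}
\|\phi_h\|^2+\frac1{2h}\E\|\delta_\xi\|^2=\Re\ip{\phi_h,f}.
\end{equation}
So $\phi_h$, $h^{-1}\E\|\delta_\xi\|^2$ and $J_h=(2Dh)^{-1}\E\,\xi\delta_\xi$ are bounded.

Let $(\phi,J)$ be a weak limit point of $(\phi_h,J_h)$. By Eq.~\eqref{eq:taylor}, we have $\phi+\ii\phi''-DL^2\phi=f$ and $J=-L\phi$ in the sense of distributions. The first of these is a regular ordinary differential equation, so $\phi$ is smooth on $\overline\Omega$. Lemma~\ref{lem:boundary} gives $\phi\in\dom$, and hence $\phi=\varphi_j$. Thus $\phi_h\to\varphi_j$ and $J_h\to-L\varphi_j$ weakly.

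The right-hand side of Eq.~\eqref{eq:energy} now tends to $1+D\|L\varphi_j\|^2$. Therefore
\begin{multline*}
\|\phi_h-\varphi_j\|^2+\frac1{2h}\E\|\delta_\xi+\xi L\varphi_j\|^2\\
=\Re\ip{\phi_h,f}-2\Re\ip{\phi_h,\varphi_j}+1+2D\Re\ip{J_h,L\varphi_j}+D\|L\varphi_j\|^2\longrightarrow0 .
\end{multline*}
This proves the first and third claims. The second follows from Eq.~\eqref{eq:resolvent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $\|\Psi_0\|=1$ and let $\Psi_h(t)=S_h(h\lfloor t/h\rfloor)\Psi_0$, an adapted process of norm one. Fix $j$ and take $\phi_h$ from Lemma~\ref{lem:corrector}. Then
\[
\ip{\phi_h,\Psi_h(mh+h)-\Psi_h(mh)}=\ip{\delta_{\xi_{m+1}},\Psi_h(mh)},\qquad
\delta_\xi=-hA^\dag\varphi_j-\xi L\varphi_j+o(h)+\varepsilon_\xi ,
\]
where the term $o(h)$ is deterministic, $\E\,\varepsilon_\xi=0$ and $\E\|\varepsilon_\xi\|^2=o(h)$. Sum over $m\le T/h$. The contributions of $\varepsilon_\xi$ form a martingale of variance $o(1)$.

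Between consecutive nodes, $I_j\Psi_h(t)$ and $\ip{\varphi_j,S_h(t)\Psi_0}$ vary by at most $C_j(h+\mathrm{osc}_h)$. Here $\mathrm{osc}_h$ is the largest oscillation of $b$ on a step in $[0,T+1]$, and it tends to zero in mean square. Doob's inequality now gives
\[
\E\sup_{t\le T}\bigl|\ip{\varphi_j,\Psi_h(t)-\Psi_0}-I_j\Psi_h(t)\bigr|^2\to0 .
\]
Apply Theorem~\ref{thm:stability} to $\Psi_h-\Psi$, with $\Psi$ from Lemma~\ref{lem:chaos}. We obtain
\[
\E\sup_{t\le T}\bigl|\ip{\varphi_j,S_h(t)\Psi_0-\Psi_0}-I_j\Psi(t)\bigr|^2\to0 .
\]

Along a subsequence, almost surely, all the entries $\ip{\varphi_j,S_h(t)\varphi_k}$ therefore converge locally uniformly in $t$. Their limits are the entries of a weakly continuous family of contractions $S(t)$, and $S(t)\Psi_0=\Psi(t)$. Finally, $\|X\|_{+,-}^2\le\sum_{j,k}|\ip{\varphi_j,X\varphi_k}|^2/(E_jE_k)$, so Eq.~\eqref{eq:limit} follows by dominated convergence.
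\end{proof}

\begin{corollary}\label{cor:structure}
\begin{itemize}
\item[(i)] Fix $s\ge0$, and let $S^s$ be the limit dynamics driven by $b(s+\cdot)-b(s)$. It has the law of $S$ and is independent of $S(s)$. Almost surely, $S(s+t)=S^s(t)S(s)$ for all $t\ge0$.
\item[(ii)] For each $t$, the operators $S(t)$ and $S(t)^\top$ have the same law.
\end{itemize}
\end{corollary}

\begin{proof}
By linearity, $S^s(t)S(s)\Psi_0$ continues $S(\cdot)\Psi_0$ beyond time $s$ as a solution. Uniqueness and weak continuity give (i). By Eq.~\eqref{eq:step}, $U_\xi^\top=U_{-\xi}$. For $h=t/m$, the operator $S_h(t)^\top=U_{-\xi_1}\cdots U_{-\xi_m}$ thus has the law of $S_h(t)$, and (ii) follows as $m\to\infty$.
\end{proof}

\section{Proving the loss of the particle}\label{sec:proof}

For a bounded operator $X$, set
\[
\cT_t(X)=\E\,S(t)^\dag XS(t),\qquad B_t=\cT_t(\Id),
\]
so that $P_{\Psi_0}(t)=B_t[\Psi_0]$. The map $\cT_t$ preserves positivity and does not increase the Hilbert--Schmidt norm. By Corollary~\ref{cor:structure}(i),
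\begin{equation}\label{eq:mono}
B_{s+t}=\cT_s(B_t)\le\|B_t\|\,B_s\le B_s .
\end{equation}

\subsection{Step one: a criterion for the loss of probability}

\begin{proposition}\label{prop:criterion}
Suppose that there are self-adjoint Hilbert--Schmidt operators $X,K$ such that $\cL X$ is bounded and $\cL X\le-\Id+K$. Then the conclusions of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
By Eqs.~\eqref{eq:mono} and~\eqref{eq:balance},
\[
0\le tB_t\le\int_0^tB_s\,\dd s\le X-\cT_t(X)+\int_0^t\cT_s(K)\,\dd s .
\]
By the min--max principle $B_t$ is Hilbert--Schmidt for $t>0$, and
\begin{equation}\label{eq:HS}
\|B_t\|_2\le2t^{-1}\|X\|_2+\|K\|_2 .
\end{equation}

(i) Suppose that $\|B_t\|=1$ for some $t>0$. For $s\in[t/2,t]$, the spaces $\ker(\Id-B_s)$ are nonzero, finite-dimensional and nonincreasing in $s$. So there are $t_1<t_2$ at which they equal the same space $\mathcal K$. If $\psi\in\mathcal K$ and $s\le t_2-t_1$, then
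\[
\|\psi\|^2=\E\,B_{t_1}[S(s)\psi]\le\E\|S(s)\psi\|^2\le\|\psi\|^2 ,
\]
which forces $S(s)\psi\in\mathcal K$ almost surely. Each chaos component~\eqref{eq:chaos} of $S(s)\psi$ then takes values in $\mathcal K$.

The zeroth component shows that $\mathcal K$ is invariant under $\e^{-sA}$. Being finite-dimensional, it is contained in $\dom$. The first component shows that $\e^{-(s-s')A}L\e^{-s'A}\psi\in\mathcal K$ for almost all $s'<s$. Letting $s\to0$ gives $L\psi\in\mathcal K$. Hence $L$ has an eigenfunction in $\dom$. This eigenfunction solves $a\psi'=c\psi$ for some constant $c$, with $\psi(\pm\frac12)=0$. Since $a\ne0$ away from the origin, it vanishes identically, a contradiction.

(ii) By Corollary~\ref{cor:structure}(ii), $\E\,S(t)S(t)^\dag=B_t^\top$. Splitting the time interval in half twice, with Corollary~\ref{cor:structure}(i), we get
\[
\E\|S(4t)\|_1\le\E\|S(2t)\|_2^2=\E\Tr\bigl(S(t)^\dag B_tS(t)\bigr)=\Tr(B_tB_t^\top)\le\|B_t\|_2^2 .
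\]
For $t\le1$ we use Eq.~\eqref{eq:HS}. For $t\ge1$, Eq.~\eqref{eq:mono} gives $\|B_t\|_2\le\|B_1\|^{\lfloor t\rfloor-1}\|B_1\|_2$, and $\|B_1\|<1$ by (i). This proves (ii).

Finally, almost surely all the operators $S(1/n)$ are of trace class. By Corollary~\ref{cor:structure}(i), so is every $S(t)$ with $t>0$.
\end{proof}

\subsection{Step two: the exact lifetime in a translated box}

We first compute $\cL$ on integral operators. Put $u=(x+y)/2$ and $\eta=y-x$. The half $x<y$ of $\Omega^2$ becomes the triangle
\[
\Theta=\{(u,\eta):0<\eta<2\varrho\},\qquad\varrho=\tfrac12-|u| .
\]
Its base is the diagonal $x=y$, and its legs lie on the walls. The quantity $\varrho$ is comparable to the distance from the nearer \emph{corner} $(\pm\frac12,0)$. A function on $\Theta$ will be identified with the Hermitian kernel that extends it, and with the corresponding operator. Set
\[
\cN=L_x+L_y=\mathbf n\cdot\nabla+a',\qquad\mathbf n=(a(u),a'\eta),\qquad\cP=D\cN^2+2\ii\,\partial_u\partial_\eta .
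\]
Here $a'$ is the constant $0$ for the translation and $2$ for the dilation.

\begin{lemma}\label{lem:green}
Let $X=\tilde X(u,\eta)-F(\eta)$ belong to $L^2(\Theta)$, and assume that:
\begin{itemize}
\item[(a)] $X$ is smooth up to the open legs and vanishes on them, and $\cP X\in L^1(\Theta)$;
\item[(b)] $\tilde X$ is continuous on $\overline\Theta$ except at the two corners, $|\tilde X|\le C(1+|\log\varrho|)$, and $\vartheta(u)=\Im\tilde X(u,0)$ is smooth on $\overline\Omega$;
\item[(c)] in the case of the dilation, $|X|+\varrho|\cN X|\le C(1+|\log\eta|)$.
\end{itemize}
If the kernel $\cP X$ defines a bounded operator $Y$, then $\cL X=-4\vartheta'(x)+Y$.
\end{lemma}

\begin{proof}
By density in $\dom$, it suffices to evaluate the form~\eqref{eq:lindblad} on a finite combination $\psi$ of the $\varphi_j$. Let $R=\overline{\psi(x)}\psi(y)$. It vanishes on the legs, and $|R|\le C\varrho^2$. Since $\partial_y^2-\partial_x^2=2\partial_u\partial_\eta$,
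\[
(\cL X)[\psi]=2\Re\iint_\Theta X\,\cP R\,\dd u\,\dd\eta .
\]
We have the identity
\[
X\cP R-R\cP X=2\ii\,\partial_\eta(X\partial_uR)-2\ii\,\partial_u(R\,\partial_\eta X)+D\operatorname{div}\bigl(\mathbf n\,(X\cN R-R\cN X)\bigr).
\]
Integrate it over the part of $\Theta$ where $\epsilon<\eta<1-\epsilon$. The legs do not contribute, and the result is $\mathcal J(1-\epsilon)-\mathcal J(\epsilon)$, where
\[
\mathcal J(\eta)=\int_{|u|<(1-\eta)/2}\Bigl(2\ii\tilde X\,\partial_uR+Da'\eta\,(X\cN R-R\cN X)\Bigr)\dd u .
\]
We replaced $X$ by $\tilde X$ in the first term because $\int\partial_uR\,\dd u=0$. By (b) and (c), $\mathcal J(\eta)\to0$ as $\eta\to1$, and $\mathcal J(\eta)\to2\ii\int\tilde X(u,0)(|\psi|^2)'\dd u$ as $\eta\to0$. Therefore
\[
(\cL X)[\psi]-Y[\psi]=4\int\vartheta\,(|\psi|^2)'\,\dd u=-4\int\vartheta'\,|\psi|^2\,\dd u .\qedhere
\]
\end{proof}

Let $\theta=\arctan D$, the base angle of $\Theta_D$.

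\begin{lemma}\label{lem:G}
The function $G$ of Eq.~\eqref{eq:dirichlet} satisfies $G(-\bar w)=\overline{G(w)}$ and
\[
G(w)=\frac1{8\theta}\Bigl(\log(\tfrac12-w)+\log(\tfrac12+w)\Bigr)+G_1(w).
\]
Here $G_1$ is continuous on $\overline{\Theta_D}$ and absolutely continuous along each leg, and $G_1'\in L^2(\Theta_D)$.
\end{lemma}

\begin{proof}
The data~\eqref{eq:dirichlet} are odd under $w\mapsto-\bar w$. So is $\Im G$, by uniqueness of the bounded solution, and this gives the symmetry.

The bounded harmonic function $\Im G_1$ is odd too. It equals $u/4$ on the base and $\frac18\bigl(1-\theta^{-1}\arg(\frac12+w)\bigr)$ on the right leg. These values match at the three vertices, so they are Lipschitz on $\partial\Theta_D$. Dirichlet's principle gives $G_1'\in L^2$.

The Schwarz--Christoffel map from the disc onto $\Theta_D$ has boundary derivative in $L^p$ for some $p>1$. The pullback of $\Im G_1$ is thus in $\mathrm W^{1,p}$ of the circle, and by M.~Riesz's theorem so is its conjugate function. Hence $G_1$ is continuous on $\overline{\Theta_D}$ and of bounded variation along the boundary. Being smooth on the open legs, it is absolutely continuous along each leg.
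\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:life}, and of Theorem~\ref{thm:main} for the translation]
The kernel~\eqref{eq:kernel} is
\[
X=G\bigl(u+\tfrac\ii2D\eta\bigr)-F(\eta),\qquad F(\eta)=G\bigl(\tfrac{1-\eta}2+\tfrac\ii2D\eta\bigr)\in\mathbb R .
\]
By Lemma~\ref{lem:G}, it vanishes on both legs and has only logarithmic singularities, so it is square integrable. For the translation the operator $\cP$ factors:
\[
\cP=\partial_u\,(D\partial_u+2\ii\,\partial_\eta).
\]
The first factor annihilates $F(\eta)$. The second is the Cauchy--Riemann operator of the variable $u+\frac\ii2D\eta$. Hence $\cP X=0$, and Lemma~\ref{lem:green} with $\vartheta(u)=u/4$ gives
\[
\cL X=-\Id .
\]
Proposition~\ref{prop:criterion} now proves Theorem~\ref{thm:main} for the translation.

(i) By Eq.~\eqref{eq:balance}, $\int_0^tB_s\,\dd s=X-\cT_t(X)$. As $t\to\infty$, we have $\|\cT_t(X)\|\le\|X\|\|B_t\|\to0$.

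(ii) By Lemma~\ref{lem:G}, $G\in\mathrm W^{1,1}(\Theta_D)$ and $F(\eta)-\frac1{8\theta}\log\eta\in\mathrm W^{1,1}(0,1)$. Since $\Re X$ is symmetric across the diagonal,
\[
\Re X(x,y)=-\frac1{8\theta}\log|x-y|+\Xi(x,y),\qquad\Xi\in\mathrm W^{1,1}(\Omega^2).
\]
Only $\Re X$ contributes to $X[\varphi_n]$. One integration by parts and the trace inequality give $n|\Xi[\varphi_n]|\le C\|\Xi\|_{\mathrm W^{1,1}}$. For a smooth kernel, a second integration by parts improves this to $O(1/n)$. By density, $n\,\Xi[\varphi_n]\to0$.

For the logarithm, we integrate in $u$ and then by parts in $\eta$:
\begin{align*}
-\iint\log|x-y|\,\varphi_n(x)\varphi_n(y)\,\dd x\,\dd y
&=-2\int_0^1\log\eta\,\Bigl((1-\eta)\cos n\pi\eta+\frac{\sin n\pi\eta}{n\pi}\Bigr)\dd\eta\\
&=\frac2{n\pi}\int_0^1\Bigl(\frac1\eta-1-2\log\eta\Bigr)\sin n\pi\eta\,\dd\eta .
\end{align*}
The last integral tends to $\pi/2$, by the Dirichlet integral and the Riemann--Lebesgue lemma. Thus $nX[\varphi_n]\to1/(8\theta)$.

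(iii) The functions $\one$ and $\varphi_j'/\sqrt{E_j}$, $j\ge1$, form an orthonormal basis. Hence $\Delta^{-1}[\psi']=\|\psi\|^2-|\ip{\one,\psi}|^2$ for $\psi\in\dom$. Since $A=(\ii+D)\Delta$, this gives
\[
\cL\Delta^{-1}=-2D\,|\one\rangle\langle\one| .
\]
Eq.~\eqref{eq:balance} with $\Psi_0=\varphi_j$ and $t\to\infty$ yields $2D\int_0^\infty\E|\ip{\one,S(t)\varphi_j}|^2\dd t=1/E_j$. By Corollary~\ref{cor:structure}(ii) we may exchange $\one$ and $\varphi_j$. Summing over $j$ gives $\tau(\one)=1/(12D)$.
\end{proof}

\subsection{Step three: from the translated box to dilations and controls}

For the dilation $\cP$ does not factor. At the two corners, however, its principal part is the same as for the translation, and this is enough.

\begin{proof}[Proof of Theorem~\ref{thm:main} for the dilation]
On $\Theta$ the kernel~\eqref{eq:Gamma} is $\Gamma=\frac14(1-\eta)^2-u^2$. It vanishes on the legs, and $\eta+\Gamma\ge\varrho/4$. Define
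\[
c(u)=\frac{2(1+2\ii Du)}{1+D^2},\qquad Q=\eta+c(u)\Gamma,\qquad X_0=\log Q-\log\eta .
\]
The function $Q$ is a polynomial, and $\Re Q\ge c_0\varrho$ for some $c_0>0$. The kernel $X_0$ vanishes on the legs and satisfies conditions (b) and (c) of Lemma~\ref{lem:green}, with
\[
\vartheta_0(u)=\arctan(2Du),\qquad4\vartheta_0'\ge2\mu,\qquad\mu:=\frac{4D}{1+D^2}.
\]

We have $\cP\log\eta=4D(2+\log\eta)$ and
\[
\cP\log Q=-\frac{4D(u\,\partial_uQ+\eta\,\partial_\eta Q)^2+2\ii\,\partial_uQ\,\partial_\eta Q}{Q^2}+O(\varrho^{-1}).
\]
At the corners, $c(\pm\frac12)=2/(1\mp\ii D)$, $\partial_uQ=\mp c$ and $\partial_\eta Q=1-c/2=\frac\ii2D\,\partial_uQ$. So the numerator vanishes at both corners and is $O(\varrho)$. It follows that
\[
|\cP X_0|\le C\bigl(\varrho^{-1}+|\log\eta|\bigr)\le C'\Bigl(\frac1{1-x-y}+\frac1{1+x+y}+\bigl|\log|x-y|\bigr|\Bigr).
\]
This kernel is integrable, and by Hilbert's inequality it defines a bounded operator $Y_0$. By Lemma~\ref{lem:green}, $\cL X_0=-4\vartheta_0'+Y_0$.

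The operator $Y_0$ need not be compact, but its noncompact part is concentrated at the walls. Let $\chi$ be the indicator function of $\{|x|>\frac12-\epsilon\}$. The kernel of $Y_0-\chi Y_0\chi$ is supported where $\varrho\ge\epsilon/2$, so that operator is Hilbert--Schmidt. Moreover $\chi Y_0\chi\le\|Y_0\|\chi$. Choose $\epsilon$ so small that there is a smooth function $m\ge\|Y_0\|\chi$ on $\overline\Omega$ with $\bar m:=\int_\Omega m\le\mu$, and set
\[
\vartheta_1(u)=\frac14\int_{-1/2}^u(m-\bar m),\qquad X_1=\ii\,\frac{\vartheta_1(u)}{\frac14-u^2}\,\Gamma .
\]
Since $\vartheta_1(\pm\frac12)=0$, the kernel $X_1$ is smooth on $\overline\Theta$. It vanishes on the legs and has imaginary part $\vartheta_1$ on the base. By Lemma~\ref{lem:green}, $\cL X_1=-m+\bar m+Y_1$, where $Y_1$ has a bounded kernel. Altogether,
\[
\cL(X_0+X_1)\le-\mu\,\Id+(Y_0-\chi Y_0\chi)+Y_1 ,
\]
and Proposition~\ref{prop:criterion} applies to $X=(X_0+X_1)/\mu$.
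\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
Let $\mathcal F_t$ be the underlying filtration, and let
\[
\mathcal Z_t=\exp\Bigl(-\frac1{2D}\int_0^tv\,\dd b-\frac1{4D}\int_0^tv^2\,\dd s\Bigr).
\]
By Girsanov's theorem, on any bounded time interval $b+\int v$ is a Brownian motion of variance $2Dt$ under the equivalent measure $\mathbb Q$ with density $\mathcal Z$. Almost sure statements and convergence in probability are the same under $\mathbb Q$ and $\mathbb P$, and the random variables in Eq.~\eqref{eq:limit} are uniformly bounded. This gives the convergence, the trace class property, and the factorization of Corollary~\ref{cor:structure}(i) for $S_v$.

By Theorem~\ref{thm:main}, we can fix $T$ with $\E\|S(T)\|_1\le\frac14$. Let $\mathcal E_k$ be the event that the controlled propagator from time $kT$ to time $(k+1)T$ has norm at most $\frac12$. The conditional second moment of $\mathcal Z_{(k+1)T}/\mathcal Z_{kT}$ given $\mathcal F_{kT}$ is at most $\e^{r^2T/2D}$. By the Markov and Cauchy--Schwarz inequalities,
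\[
\tfrac14\le\mathbb Q(\mathcal E_k\mid\mathcal F_{kT})^2\le\e^{r^2T/2D}\,\mathbb P(\mathcal E_k\mid\mathcal F_{kT}).
\]
All the propagators are contractions, so $\E\|S_v(t)\|^2\le\bigl(1-\frac3{16}\e^{-r^2T/2D}\bigr)^{\lfloor t/T\rfloor}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For the three motions considered, perfectly reflecting Brownian walls do not conserve probability. The unitary dynamics of the piecewise linear approximations has a well-defined limit, which is of trace class at every positive time, and bounded feedback does not stop its decay. For the translated box, the mean lifetime of all states is encoded in a single harmonic function on a triangle, whose base angle $\arctan D$ measures the strength of the noise.

We have not treated general combinations of translation and dilation, or two walls driven by independent noises. For the dilation and for the single moving wall we proved the loss but have no formula for the lifetime. The optimal decay rate is unknown in all cases. It would also be interesting to decide for which Hurst indices a fractional Brownian box loses the particle, and whether the phenomenon persists for domains of higher dimension.

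\end{document}
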